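# Integer Programs with Many Reverse Convex Constraints: The Evaluation Complexity in Fixed Dimension $d$ Has Exponent $d^2/2+O(d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs with $r$ reverse convex constraints in a fixed number of bounded variables, $d\ge1$ of them integer and $p$ real. The concave constraint functions are bounded and are available through evaluations. Let $\kappa=d(d-1)/2+dp$. We solve such a program to tolerance $\varepsilon$ by evaluating the functions at $r^{\kappa+d+p}$ points, up to a factor polylogarithmic in $r$, $1/\varepsilon$ and the bounds. We also show that every algorithm needs $\Omega(r^{\kappa+1})$ points. For pure integer programs, the optimal exponent of $r$ is therefore $d^2/2+O(d)$. The worst-case number of vertices of the integer hull also has exponent $d^2/2+O(d)$. For maximum integral flows with $k$ factories, $r$ concave production budgets and no transportation costs, the exponent is $k^2/2+O(k)$.

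**Key words:** Global optimization, reverse convex constraint, integer programming, integer hull, maximum flow problem.

## 1. Introduction

In this paper, we ask how the difficulty of an integer program grows with the number of its reverse convex constraints.

Suppose that a few factories supply a demand node through a network, and that production shows economy of scale. Kuno [11] maximized the integral flow value under one budget for one or two factories, and counted the evaluations of the concave cost function. Each further resource, or each further cost scenario, adds another reverse convex constraint on the same few integer variables. We are thus led to the problem

$$
(\mathrm R)\quad\left|\begin{array}{ll}
\text{minimize}& f_0(y)\\
\text{subject to}& f_l(y)\le0,\quad l=1,\dots,r,\\
& y\in Z=\mathbf Z^d\times\mathbf R^p .
\end{array}\right.
$$

Here $n=d+p$ is fixed, and the constraints include the bounds $-y_i\le0$ and $y_i-U\le0$ for an integer $U\ge2$. Every $f_l$ is concave and satisfies $|f_l|\le M$ on $[-1,U+1]^n$. A *call* returns the values of all the functions at one point of this cube. Arithmetic on these values has unit cost.

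Let $0<\varepsilon\le1/4$. A point of $Z$ is *$\varepsilon$-feasible* if $f_l<\varepsilon$ there for $l=1,\dots,r$. To *solve* (R) is to assert correctly that it is infeasible, or to find an $\varepsilon$-feasible $y$ with $f_0(y)<f_0(z)+2\varepsilon$ for every feasible $z$. This is exact solution when $p=0$ and the functions are integer valued at integer points. Constants may depend on $d$ and $p$, and $\tilde O$ hides a factor polynomial in $L=\log(rUM/\varepsilon)$.

Without integer variables, (R) is the reverse convex program studied by Ueing [14] and by Hillestad and Jacobsen [9]. With linear functions, it is solved by Lenstra's algorithm [12]. The integer hull of $r$ linear inequalities of size $\varphi$ has $O(r^d\varphi^{d-1})$ vertices [3], and enumerating them decides feasibility under one additional reverse convex constraint [4]. This argument fails for two such constraints. Hildebrand and Göß [8] obtained a polynomial algorithm for several constraints, provided that a given family of hyperplanes covers the pairwise intersections of their boundaries.

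We impose no such condition, and we determine the degree of the dependence on $r$ up to lower-order terms. With $\kappa=d(d-1)/2+dp$ and $d\ge1$, we prove the following.

- Problem (R) can be solved with $\tilde O(r^{\kappa+d+p})$ calls, and $\Omega(r^{\kappa+1})$ calls are necessary (Theorems 3.3 and 4.4).
- For $d\ge2$, the integer points of $[0,U]^d$ outside $r$ arbitrary convex sets have a convex hull with $O((r\log U)^{d(d+1)/2-1})$ vertices. With $U=r^{O(1)}$, there can be $\Omega(r^{d(d-1)/2+1})$ vertices (Theorems 3.4 and 4.5).

Integrality alone, or reverse convexity alone, gives an exponent at most linear in the dimension. Together they give a quadratic one.

In Section 2, we treat real variables. In Section 3, we add the integer variables and prove the upper bounds. Section 4 contains the lower bounds, and Section 5 returns to the flow problem.

## 2. The Problem with Real Variables

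We first ignore the objective function. Define the *slacks*

$$\rho_l(y)=1-f_l(y)/\varepsilon,\qquad \rho=(\rho_1,\dots,\rho_r).$$

Vector inequalities are read componentwise. A point of $Z$ is feasible if $\rho\ge1$ there, and $\varepsilon$-feasible if $\rho>0$.

Let $Q=[-\frac12,U+\frac12]^n$. A convex function bounded on $[-1,U+1]^n$ is Lipschitz on $Q$. Hence the following holds for a known integer $\Lambda\ge4$ with $\Lambda=O(M/\varepsilon)$.

**(S)** On $Q$, every $\rho_l$ is convex and $\Lambda$-Lipschitz, and $|\rho_l|\le\Lambda$. The slacks of the bounds are affine, and they are all nonnegative only within $[-\frac14,U+\frac14]^n$.

Fix an affine subspace $F$ of dimension $j$ and a number $\lambda\in[\frac12,1]$. A *type* $\tau$ is a set $B$ of at most $j$ constraints, together with a power of two $t_l\in[1,\Lambda]$ for each $l\in B$. The number of types is $\nu=O((r\log\Lambda)^j)$. Let

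$$\psi_\tau(y)=\max_{l\in B}\rho_l(y)/t_l,\qquad K_\tau=\{y\in F\cap Q\mid\psi_\tau(y)\le\lambda\},$$

where $\psi_\tau=0$ if $B$ is empty. The set $K_\tau$ is convex. If it is nonempty, let $x_\tau$ be its point of least Euclidean norm.

The next lemma combines Ueing's device of reversing the active constraints [14] with the geometric rounding used for approximate Pareto sets [13].

**Lemma 2.1.** *For every $z\in F\cap Q$ with $\rho(z)\ge1$, there is a type $\tau$ such that $K_\tau\neq\emptyset$ and $\rho(x_\tau)\ge\rho(z)/4$.*

Proof: For each $l$, let $t_l$ be the largest power of two not exceeding $\rho_l(z)$. The set

$$\Omega=\{y\in F\cap Q\mid\rho_l(y)\ge\lambda t_l\ \text{ for all } l\}$$

is compact, contains $z$, and lies in the interior of $Q$. Let $x$ be a point of *greatest* norm in $\Omega$. Then $\rho(x)\ge\rho(z)/4$.

Call $l$ active if $\rho_l(x)=\lambda t_l$, and take a subgradient $a_l$ of each active $\rho_l$ at $x$. Suppose that $u$ is parallel to $F$ and $a_l\cdot u\ge0$ for all active $l$. Then $x+\theta u\in\Omega$ for small $\theta>0$, and so $x\cdot u\le0$. By the theorems of Farkas and Carathéodory, there are a set $B$ of at most $j$ active indices and numbers $\mu_l\ge0$ such that

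$$x\cdot u=-\sum_{l\in B}\mu_l\,a_l\cdot u\quad\text{for all } u \text{ parallel to } F.\tag{2.1}$$

Let $\tau$ consist of $B$ and the corresponding $t_l$. Then $x\in K_\tau$. For $y\in K_\tau$ and $l\in B$, we have $a_l\cdot(y-x)\le\rho_l(y)-\rho_l(x)\le0$. Hence (2.1) gives $x\cdot(y-x)\ge0$, which means that $x=x_\tau$. □

We use three standard facts in fixed dimension. In each, the work is polynomial in the encoding length of the data.

- **(F1)** A convex function on a rational polytope, given by evaluations and by bounds on its values and Lipschitz constant, can be minimized to any prescribed accuracy at a rational point of the polytope [6, Section 4.3].
- **(F2)** Let a convex body $K$ be given by a membership oracle, an inscribed ball and a circumscribed ball. One can find a point $c$ and an ellipsoid $E$ centered at the origin with $c+E\subseteq K\subseteq c+\gamma E$, where $\gamma$ depends only on the dimension [6, Sections 4.3, 4.4 and 4.6].
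- **(F3)** Given an ellipsoid, one can find either an integer point in it, or a nonzero integer linear form whose range on it has length bounded in terms of the dimension [12].

As existence statements, (F2) and (F3) need no rationality assumptions.

To approximate the points $x_\tau$, we choose $\lambda$ so that no $K_\tau$ is close to vanishing. Let $F$ be rational, with encoding length polynomial in $L$. If $F\cap Q$ is empty, the following procedure returns nothing.

**Procedure A($F$).**

0° Let $\delta=1/(20\nu)$. For each type, compute the minimum of $\psi_\tau$ on $F\cap Q$ within $\delta$. Choose a multiple $\lambda\in[\frac12,1]$ of $\delta$ that is more than $2\delta$ away from every computed value.

1° Let $\mu=n(U+1)^2/\delta$. For each type whose computed value is below $\lambda$, find a point of $F\cap Q$ minimizing

$$\|y\|^2+\mu\max\{0,\psi_\tau(y)-\lambda\}\tag{2.2}$$

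within $(20\Lambda)^{-2}$.

2° Return those points $x$ found in 1° that satisfy $\rho(x)\ge1/5$. □

**Theorem 2.2.** *Procedure A($F$) makes $\tilde O(r^j)$ calls and returns $\tilde O(r^j)$ points. For every $z\in F\cap Q$ with $\rho(z)\ge1$, some returned point $x$ satisfies $\rho(x)\ge\rho(z)/5$.*

Proof: There are $10\nu+1$ candidates for $\lambda$, and each computed value excludes at most five. The counts follow from (F1).

By the choice of $\lambda$, Step 1° treats exactly the types with $K_\tau\ne\emptyset$. For each of them, some $y^0\in F\cap Q$ has $\psi_\tau(y^0)\le\lambda-\delta$. The convex program defining $x_\tau$ therefore has a Lagrange multiplier, and this multiplier is at most $\|y^0\|^2/\delta\le\mu$. Hence $x_\tau$ minimizes (2.2).

At any $y\in F\cap Q$, function (2.2) exceeds its minimum by at least $\|y-x_\tau\|^2$. The computed point $x$ is thus within $1/(20\Lambda)$ of $x_\tau$. For the type given by Lemma 2.1, we obtain $\rho(x)\ge\rho(z)/4-1/20\ge\rho(z)/5$. □

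When $d=0$, Procedure A($\mathbf R^p$) already finds an $\varepsilon$-feasible point or proves infeasibility, using $\tilde O(r^p)$ calls.

## 3. The Problem with Integer Variables

A *flat of rank $i$* is a set $F'\times\mathbf R^p$, where $F'\subseteq\mathbf R^d$ is an $i$-dimensional affine subspace spanned by integer points.

### 3.1. Reduction of the rank

Let $F$ be a flat of rank $i$, and let $x\in F\cap Q$ satisfy $\rho(x)\ge1/5$. Consider the convex set

$$I(x)=\{y\in F\cap Q\mid\rho(y)\le6\rho(x)\}.$$

Its points need not be feasible, but a shrunken reflection of it has positive slacks. Reflection between points with comparable slacks goes back to [7, 3]; see [2] for a recent use in quadratic programming.

**Lemma 3.1.** *Either there is $w\in F\cap Z$ with $\rho(w)>0$, or $i\ge1$ and $I(x)\cap Z$ is covered by $O(1)$ flats of rank $i-1$ contained in $F$. If $F$ and $x$ have encoding length polynomial in $L$, the point or the flats can be found with $\tilde O(1)$ calls.*

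Proof: If $i=0$, take $w=x$. Otherwise, let $y\in I(x)$ and $w=x-(y-x)/10$, so that $x=(10w+y)/11$. Convexity gives

$$\rho_l(w)\ge\frac{11\rho_l(x)-\rho_l(y)}{10}\ge\frac{\rho_l(x)}2>0.\tag{3.1}$$

Here we apply (3.1) first to the affine slacks of the bounds, which shows that $w\in Q$, and then to the other slacks.

By (S), the set $I(x)$ contains the ball in $F$ of radius $1/\Lambda$ about $x$. Fact (F2) gives $c+E\subseteq I(x)\subseteq c+\gamma E$. By (3.1), all slacks are positive on the ellipsoid

$$E'=x-(c-x)/10+E/10.$$

Project $E'$ onto $F'$ and apply (F3) in a lattice basis of $F'$. An integer point of the projection lifts to a point of $E'\cap Z$. Otherwise we obtain a nonzero integer form, which we may take to be primitive, whose range on $E'$ has length $O(1)$. Its range on $I(x)$ is at most $10\gamma$ times as long. The integer levels in that range are the required flats. □

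### 3.2. Algorithm for solving (R)

**Procedure B($F$).**

0° Run Procedure A($F$).

1° Apply Lemma 3.1 to each returned point. If it yields a point $w$, stop the entire recursion and return $w$. Otherwise, run Procedure B on each flat it yields.

2° Report failure. □

**Lemma 3.2.** *On a flat $F$ of rank $i$, Procedure B makes*

$$\tilde O\big(r^{\,i(i+1)/2+(i+1)p}\big)$$

*calls. Any point it returns is $\varepsilon$-feasible. If it fails, then $F$ contains no feasible point.*

Proof: A returned point has $\rho>0$. Suppose that $z\in F$ is feasible. By Theorem 2.2, we have $z\in I(x)$ for some $x$ found in Step 0°. For this $x$, Lemma 3.1 yields either a point or a flat of smaller rank containing $z$. At rank zero it always yields a point. By induction, the procedure does not fail.

A flat of rank $i'$ has dimension $i'+p$. It costs $\tilde O(r^{i'+p})$ calls and generates $\tilde O(r^{i'+p})$ flats. Multiplying over $i'=0,\dots,i$ gives the bound. The depth of the recursion is fixed, so encoding lengths remain polynomial in $L$. □

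The objective function is handled by binary search. To *test* an integer $v$ is to run Procedure B($\mathbf R^n$) with the additional constraint $f_0(y)-v\varepsilon\le0$.

**Algorithm C.**

Step 0. Let $\beta=\lceil M/\varepsilon\rceil$ and $\alpha=-\beta-1$. Test $\beta$. If the test fails, terminate: (R) is infeasible.

Step 1. If $\beta=\alpha+1$, terminate with the last point found.

Step 2. Test $v=\lfloor(\alpha+\beta)/2\rfloor$. If a point is found, let $\beta=v$; otherwise let $\alpha=v$. Return to Step 1. □

**Theorem 3.3.** *For fixed $d$ and $p$, Algorithm C solves (R) with $\tilde O(r^{\kappa+d+p})$ calls and $\tilde O(r^{\kappa+d+p+1})$ arithmetic operations.*

Proof: Throughout the search, every feasible point has $f_0>\alpha\varepsilon$, and the last point found has $f_0<(\beta+1)\varepsilon$. This proves correctness. There are $O(L)$ tests, and $d(d+1)/2+(d+1)p=\kappa+d+p$. Each call accounts for $\tilde O(r)$ operations. □

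**Remark.** When $p=0$, the functions need only be defined on $[0,U]^d$, as happens with square-root costs. Treat each face of this cube separately. The integer points in the relative interior of a face span a smaller cube, whose enlargement by one unit is the face itself.

### 3.3. Vertices of the integer hull

The next bound depends only on the removed sets, and not on functions describing them.

**Theorem 3.4.** *Fix $d\ge2$. For any convex sets $C_1,\dots,C_r\subseteq\mathbf R^d$, the polytope*

$$H=\operatorname{conv}\big(\{0,\dots,U\}^d\setminus(C_1\cup\dots\cup C_r)\big)$$

*has $O((r\log U)^{d(d+1)/2-1})$ vertices.*

Proof: Assume $H\ne\emptyset$. A polytope with vertices in $\{0,\dots,U\}^d$ is described by integer inequalities with coefficients of size $U^{O(1)}$. Hence any integer point outside it is at distance at least $1/\Gamma$ from it, where $\Gamma=U^{O(1)}$. Define

$$\rho_0(y)=\Gamma\operatorname{dist}(y,H),\qquad
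\rho_l(y)=\Gamma\operatorname{dist}\big(y,\operatorname{conv}(C_l\cap\{0,\dots,U\}^d)\big),$$

omitting empty sets, and add the slacks $1+4y_i$ and $1+4(U-y_i)$. Property (S) holds with $\Lambda=U^{O(1)}$. No integer point has $\rho>0$.

Let $F$ be a flat of rank $i\ge2$, take $\lambda=1$, and write $R=r\log U$. For each point $x_\tau$, mark at most $d+1$ vertices of $H$ whose convex hull contains the point of $H$ nearest to $x_\tau$. Mark at least one vertex in any case. This marks $O(R^i)$ vertices. Let $H'$ be their convex hull, and define $\rho'$ as $\rho$ with $H'$ in place of $H$. Then $\rho'\ge\rho$, with equality at every $x_\tau$.

Let $z\in F$ be an unmarked vertex of $H$. Since $z\notin H'$, we have $\rho'(z)\ge1$. Lemma 2.1, applied to $\rho'$, gives a type $\tau$ with $\rho'(x'_\tau)\ge\rho'(z)/4$. The set $K'_\tau$ is contained in $K_\tau$ and contains $x_\tau$, so $x'_\tau=x_\tau$. It follows that

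$$\rho(x_\tau)\ge1/4,\qquad\rho(z)\le\rho'(z)\le4\rho(x_\tau).$$

Thus $z\in I(x_\tau)$. The first alternative of Lemma 3.1 is impossible, so the unmarked vertices in $F$ lie in $O(R^i)$ flats of rank $i-1$.

Let $V_i$ be the largest number of vertices of $H$ in a flat of rank $i$. We have shown that $V_i=O(R^i(1+V_{i-1}))$. Since $V_1\le2$, we obtain $V_d=O(R^{2+3+\dots+d})$. □

## 4. Problems Requiring Many Evaluations

Procedure B pays for a complete continuous problem at every rank. We now show that this is essentially unavoidable.

Fix an integer $q\ge2$. Our instances have one integer variable $x$, and we call the other variables *registers*. One register and $q$ constraints will read one digit of $x$ in base $q$. After $m$ registers have read $m$ digits, integrality fixes the last register exactly. The other $m-1$ registers keep some freedom and can be used again. The nesting of scales is reminiscent of deformed products [1]; it is the reuse of registers that makes the exponent quadratic.

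### 4.1. Reading digits by concave constraints

For integers $S\ge1$ and $a\ge0$, let *block $a$ of length $S$* be $\{Sa,\dots,Sa+S-1\}$, and let

$$\ell^S_a(x)=\sum_{b=1}^a(2x-2Sb+1).$$

The difference $\ell^S_a-\ell^S_{a-1}$ is at least $1$ for $x\ge Sa$ and at most $-1$ for $x\le Sa-1$. Therefore

$$\ell^S_a(x)\ge\ell^S_{a'}(x)+1\quad\text{if } x \text{ is in block } a \text{ and } a'\ne a.\tag{4.1}$$

**Lemma 4.1.** *Let $G_0,\dots,G_{J-1}$ be concave functions of $(x,s)$. Then*

$$\min_{0\le a<J}\{G_a(x,s)-K\ell^S_a(x)\}$$

*is concave. At a point where any two of the $G_a$ differ by at most $K$, the minimum is attained at the block of $\lfloor x\rfloor$ or of $\lceil x\rceil$. If $x$ lies beyond all $J$ blocks, it is attained at the nearest one.*

Proof: A minimum of concave functions is concave. The term of index $a$ minus that of index $a-1$ is nonpositive if $x\ge Sa$, and nonnegative if $x\le Sa-1$. □

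We next describe a *round* with $m\ge1$ registers $s_1,\dots,s_m$. Its input consists of integers $S,h\ge1$ and, for each $0\le a<q^m$, concave functions $f^a_l(\xi,\omega_1,\dots,\omega_{m-1})$. The index $l$ has the same range for all $a$. Set

$$N=q^mS,\qquad K=2N^2,\qquad D=4N(3K)^mh.$$

For $i=0,\dots,m$, divide $\{0,\dots,N-1\}$ into $q^i$ blocks of *level $i$*, each of length $q^{m-i}S$. Write $\ell_{i,a}$ for the corresponding functions. Let $\sigma_0=0$, let $\sigma_i=s_i$ for $0<i<m$, and let $\sigma_m=Ds_m$.

The round produces two groups of functions of $z=(x,s)$. The first is

$$c_{i,b}(z)=\min_{0\le a<q^{i-1}}\big\{D\ell_{i,qa+b}(x)-KD\ell_{i-1,a}(x)\big\}-\sigma_i+K(\sigma_{i-1}-h),\tag{4.2}$$

for $1\le i\le m$ and $0\le b<q$.

For a block $a$ of level $m$, let $a_i$ be the block of level $i$ containing it. Define the affine map

$$\pi_a(z)=\big(x-Sa,\ s_1-D\ell_{1,a_1}(x),\ \dots,\ s_{m-1}-D\ell_{m-1,a_{m-1}}(x)\big).$$

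The second group is

$$g_l(z)=\min_{0\le a<q^m}\big\{f^a_l(\pi_a(z))+K'(s_m-\ell_{m,a}(x))\big\}.\tag{4.3}$$

Here $K'$ is a positive integer bounding all differences $|f^a_l(\pi_a(z))-f^{a'}_l(\pi_{a'}(z))|$ on a prescribed cube $[-W,W]^{m+1}$. Note that $D$ depends on neither $W$ nor $K'$.

**Lemma 4.2.** *The functions (4.2) and (4.3) are concave. Let $z\in[-W,W]^{m+1}$, with $x$ an integer in block $a$ of level $m$. Write $\pi_a(z)=(\xi,\omega)$ and $e=s_m-\ell_{m,a}(x)$. Then:*

*(a) $g_l(z)=f^a_l(\xi,\omega)+K'e$.*

*(b) If $e=0$ and $\omega\in[0,h]^{m-1}$, then all $c_{i,b}(z)\le0$.*

*(c) If all $c_{i,b}(z)<1$, then $e>-1/(4N)$. In particular, $e\ge0$ if $s_m$ is an integer.*

Proof: Concavity and (a) follow from Lemma 4.1.

On $[0,N-1]$, two functions $\ell_{i,a}$ of the same level differ by at most $2N^2=K$. By Lemma 4.1, the minimum in (4.2) is attained at $a_{i-1}$. Put $\omega_0=0$ and $\omega_m=De$. Maximizing over $b$ and using (4.1), we get

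$$\max_b c_{i,b}(z)=-\omega_i+K(\omega_{i-1}-h),\qquad i=1,\dots,m.$$

This proves (b). Under the hypothesis of (c), it gives $\omega_i>K(\omega_{i-1}-h)-1$. By induction, $\omega_i>-(3K)^ih$. Hence $e>-(3K)^mh/D=-1/(4N)$. □

Each integer point $(\xi,\omega)$ with $0\le\xi<S$ and $\omega\in[0,h]^{m-1}$ has, for each $a$, a unique preimage under $\pi_a$ with $e=0$. This preimage is integral, and its registers lie in $[0,h+KD]$. We call it the *lift* to block $a$.

### 4.2. Number of calls

**Lemma 4.3.** *Fix $d\ge1$ and $p\ge0$, and let $N=q^{\kappa+1}$. There is an integer $h=q^{O(1)}$ with the following property. For every integer $W\ge\max\{N,h\}$ and every $T\subseteq\{0,\dots,N-1\}$, there are $(\kappa+1)q$ concave functions of $x$, $p$ real registers and $d-1$ integer registers such that:*

*(i) For each $x\in T$, all the functions are nonpositive at some integer point $(x,s)$ with $0\le s_i\le h$.*

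*(ii) If $(x,s)\in[-W,W]^n$ meets the integrality conditions, $0\le x<N$, and all the functions are below $1$ there, then $x\in T$.*

*(iii) The values at any $(x,s)\in[-W,W]^n$ depend on $T$ only through $T\cap\{\lfloor x\rfloor,\lceil x\rceil\}$.*

*Each function is a minimum of affine functions with integer coefficients of size $(qW)^{O(1)}$.*

Proof: We build the system in stages, maintaining (i)–(iii) for the current range $N$.

Begin with no registers, $N=q$ and $h=1$. For $0\le l<q$, let

$$f_l(x)=2\min\{\chi_l,\ 1-|x-l|\},\tag{4.4}$$

where $\chi_l=0$ if $l\in T$ and $\chi_l=1$ otherwise. At an integer $x$, this function equals $2$ if $x=l\notin T$, and is nonpositive otherwise. It depends on $\chi_l$ only where $|x-l|<1$. Thus (i)–(iii) hold.

Every later stage is a round whose $S$ and $h$ are the range and the bound of the preceding stage. Its input $f^a_l$ is the preceding system for the set

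$$T_a=\{\xi\in\{0,\dots,S-1\}\mid Sa+\xi\in T\}.$$

We build that system for a cube large enough to contain every $\pi_a([-W,W]^{m+1})$. Property (iii) then passes to each term of (4.3). Property (i) follows from Lemma 4.2(a) and (b) by taking lifts, with the new bound $h+KD$. It remains to choose $K'$ independently of $T$ and to check (ii).

If $p\ge1$, we first perform a round with $m=p$ real registers. Its input (4.4) does not depend on $\omega$, so we may take $\omega=0$ in the lifts, and we may take $K'=4N$. Under the hypothesis of (ii), Lemma 4.2 gives $f^a_l(\xi)<1-K'e<2$ for all $l$. Hence $\xi\in T_a$.

We then perform rounds with $m=p+1,\dots,p+d-1$. In each, $s_1,\dots,s_{m-1}$ keep their integrality conditions and the new register $s_m$ is an integer. Choose $K'$ greater than twice an upper bound for $|f^a_l\circ\pi_a|$ on the cube, valid for all $T$. Under the hypothesis of (ii), Lemma 4.2 gives $e\ge0$, and therefore $f^a_l(\xi,\omega)<1$. The map $\pi_a$ preserves the integrality conditions, so again $\xi\in T_a$.

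A round multiplies the range by $q^m$ and adds $mq$ functions. The values of $m$ sum to $\sum_{i=0}^{d-1}(p+i)=\kappa$. There are at most $d$ rounds, and each increases the numbers involved polynomially. □

**Theorem 4.4.** *Fix $d\ge1$ and $p\ge0$. Every algorithm that solves (R), even a randomized one with error probability at most $1/3$, needs $\Omega(r^{\kappa+1})$ calls in the worst case. This holds with $f_0=0$, $\varepsilon=1/4$ and $U,M=r^{O(1)}$.*

Proof: Apply Lemma 4.3 with $U=\max\{N,h\}$ and $W=U+1$. Add the bounds and the constraint $x\le N-1$. Taking $q=\lfloor(r-2n-1)/(\kappa+1)\rfloor$ and repeating constraints if necessary, we have $r$ constraints and $N=\Omega(r^{\kappa+1})$.

For $T=\emptyset$, the algorithm must assert infeasibility. For $T=\{t\}$, it must return a point. By (iii), a call can distinguish the first instance from at most two of the others.

Suppose the algorithm makes at most $C$ calls. For some $t$, its run on $T=\emptyset$ makes a call distinguishing $T=\{t\}$ with probability at most $2C/N$. This probability must be at least $1/3$, so $C\ge N/6$. □

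**Remark.** The difficulty persists when the algorithm may read the program that evaluates the functions. Let $T$ be the set of satisfying assignments of a CNF formula with $v$ variables, and let $q=2^{\lceil v/(\kappa+1)\rceil}$. Each function can be evaluated at a rational point in time polynomial in the lengths of the formula and the point. Indeed, (4.3) needs only two terms by Lemma 4.1, and the term minimized in (4.2) is a quadratic polynomial in $a$. Suppose (R) could be solved in $r^{\kappa+1-\eta}$ steps, for some $\eta>0$, times a polynomial in $L$ and in the length and running time of that program. Then satisfiability could be decided in time $2^{(1-\eta/(\kappa+1))v}$ times a polynomial, contrary to the strong exponential time hypothesis [10].

### 4.3. Number of vertices

**Theorem 4.5.** *Fix $d\ge2$. There are $r$ convex sets and a bound $U=r^{O(1)}$ for which the polytope $H$ of Theorem 3.4 has $\Omega(r^{d(d-1)/2+1})$ vertices.*

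Proof: We first construct $q^2$ vertices in the plane. Let

$$P=4q^2,\qquad S=qP,\qquad N=qS.$$

Put $\xi_i=Pi-i^2$ for $0\le i<q$, and $\xi_q=S$. For $0\le a,i<q$, define

$$\eta_a(x,s)=s-N\ell^S_a(x)-x/P,\qquad\phi_i(\xi)=\min\{\xi-\xi_i,\ \xi_{i+1}-\xi\}.$$

Impose the $2q$ reverse convex constraints

$$-\eta_a\le0,\qquad\min_{0\le a<q}\{\phi_i(x-Sa)+\eta_a\}-\tfrac12\le0.\tag{4.5}$$

Multiplying by $P$ makes all their coefficients integers.

Let $(x,s)$ be an integer point with $x=Sa+\xi$ in block $a$. Each $\phi_i$ is $1$-Lipschitz. By (4.1) and Lemma 4.1, system (4.5) therefore says that

$$\eta_a\ge0,\qquad\max_i\phi_i(\xi)+\eta_a\le\tfrac12.$$

The maximum is $0$ if $\xi$ is one of the $\xi_i$, and at least $1$ otherwise. If $\xi=\xi_i$, then $\eta_a\equiv i^2/P\pmod1$ and $i^2/P\le1/4$. Hence the integer solutions with $0\le x<N$ are exactly the $q^2$ points

$$x=Sa+\xi_i,\qquad s=N\ell^S_a(x)+(x+i^2)/P.\tag{4.6}$$

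In the coordinates $(x,\eta_a)$, consecutive points of block $a$ are joined by segments of slope

$$\frac{2i+1}{P(P-2i-1)}.$$

These slopes increase strictly and lie in $(0,\frac14)$. Thus each point of block $a$ is the unique minimizer in its block of $\eta_a-\theta x$, for some $\theta\in[0,\frac12]$. The points of the other blocks have $\eta_a\ge N$ by (4.1), so it is the unique minimizer among all the points. All $q^2$ points are therefore vertices.

Now perform rounds with $m=2,\dots,d-1$ integer registers, using the preceding system as the input for every block. Choose the cubes and $K'$ as in the proof of Lemma 4.3. By Lemma 4.2, an integer solution in the cube with $0\le x<N$ has $e\ge0$. It then has $e=0$, since $K'$ exceeds $|f^a_l|$. Hence these solutions are exactly the lifts of the preceding solutions to the $q^m$ blocks.

By (4.1), the affine function $s_m-\ell_{m,a}(x)$ vanishes on the lifts to block $a$ and is positive on all other lifts. On its zero set, $\pi_a$ is an affine bijection. Thus every lift of a vertex is again a vertex.

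We end with $q^{2+(2+3+\dots+(d-1))}=q^{d(d-1)/2+1}$ vertices, all with nonnegative coordinates of size $q^{O(1)}$. There are $O(q)$ constraints, including $x\le N-1$, and each removes a convex set. □

### 4.4. Numerical example

For $q=2$, we have $P=16$, $S=32$ and $N=64$ in (4.6). The four solutions are

$$(0,0),\quad(15,1),\quad(32,66),\quad(47,1987).$$

The successive slopes $1/15$, $65/17$ and $1921/15$ are increasing, as required.

For small dimensions, Theorems 3.4 and 4.5 give the following exponents of $r$ in the number of vertices. In the plane they coincide.

| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| lower bound | 2 | 4 | 7 | 11 | 46 |
| upper bound | 2 | 5 | 9 | 14 | 54 |

## 5. The Flow Problem with $k$ Factories

Consider a network with integral capacities of total $U$, factories $1,\dots,k$, and one demand node. Factory $i$ produces $y_i$ units. Let $f_1,\dots,f_r$ be concave and nondecreasing on $\mathbf R^k_+$, with $|f_l-b_l|\le M$ on $[0,U]^k$. The problem is

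$$
(\mathrm P_{k,r})\quad\left|\begin{array}{ll}
\text{maximize}& y_1+\dots+y_k\\
\text{subject to}& y\in\mathbf Z^k_+ \text{ can be sent to the demand node},\\
& f_l(y)\le b_l,\quad l=1,\dots,r.
\end{array}\right.
$$

**Theorem 5.1.** *Fix $k\ge2$. With $2^k$ maximum flow computations and $\tilde O(r^{k(k-1)/2})$ calls, one can either prove $(\mathrm P_{k,r})$ infeasible, or find an integral flow that satisfies $f_l(y)<b_l+\varepsilon$ for all $l$ and has at least the value of every feasible flow.*

*Every algorithm for this task needs $\Omega(r^{(k-1)(k-2)/2+1})$ calls, even when the network is a tree, $\varepsilon=1/4$ and $U,M=r^{O(1)}$.*

Proof: By the max-flow min-cut theorem [5], a vector $y\ge0$ can be sent if and only if, for every nonempty set $J$ of factories, $\sum_{i\in J}y_i$ is at most the maximum flow value from $J$. These are $2^k-1$ integer inequalities, which an $\varepsilon$-feasible integer point satisfies exactly.

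The feasible set is closed under decreasing $y$ within $\mathbf Z^k_+$. Hence, as in [11], we may apply binary search to the flow value $v$. For each $v$, run Procedure B on the flat $\sum y_i=v$, using the remark after Theorem 3.3. The rank is at most $k-1$, so Lemma 3.2 gives the stated number of calls. One more maximum flow computation routes the final $y$ integrally.

For the lower bound, take the instance of Theorem 4.4 with $d=k-1$ and $p=0$. Call its functions $\hat f_l$ and its bound $\hat U$. Let $\Lambda'$ be an integer bounding their coefficients for all $T$, and put $v=d\hat U$.

Join factories $1,\dots,d$ to a hub by arcs of capacity $\hat U$. Join factory $k$ to the hub, and the hub to the demand node, by arcs of capacity $v$. Define

$$f_l(y)=\hat f_l(y_1,\dots,y_d)+\Lambda'(y_1+\dots+y_k),\qquad b_l=\Lambda'v.$$

These functions are concave and nondecreasing. A flow of value $v$ meets the budgets exactly when $(y_1,\dots,y_d)$ satisfies the original constraints, and otherwise it exceeds some budget by at least $1$. Property (iii) of Lemma 4.3 still holds, so the proof of Theorem 4.4 applies. □

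Transportation costs can be included as follows. Suppose a budget also pays the minimum transportation cost, and this cost is the maximum of a known list of affine functions of $y$. Replace the budget by one reverse convex constraint for each function on the list. The algorithm of Section 3 then applies, with $r$ counting these constraints.

## 6. Conclusion

We have shown that the number of calls needed for a bounded program with $r$ reverse convex constraints, $d$ integer variables and $p$ real variables has exponent $d^2/2+dp+O(d+p)$ in $r$. The upper bound comes from solving one continuous problem per rank. The lower bound shows that integrality can release the remaining variables, so that they pose a new continuous problem of almost the same size.

We have not determined the exponent exactly. The bounds on the number of calls differ by $d+p-1$, and those on the number of vertices by $d-2$. We have also made no attempt to optimize the logarithmic factors.

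The restriction to reverse convex constraints matters. Once a convex quadratic constraint is allowed as well, integer feasibility is NP-hard already in the plane. For this and other neighboring cases, see [4, 8].
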